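\documentclass[oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Strong convergence of accelerated projections]{A short proof of strong
convergence for alternating projections accelerated by supporting hyperplanes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pang accelerated the method of alternating projections onto affine subspaces
by reusing supporting hyperplanes, and proved three strong convergence theorems
for the resulting algorithms. We derive all three from one elementary argument.
It uses no weak topology, no subsequences and no form of the Boyle--Dykstra
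lemma; their place is taken by a one-step scalar recursion adapted from greedy
approximation. For two subspaces, the same argument also proves the strong
convergence of a limited memory variant that Pang tested numerically.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Consider closed affine subspaces $M_1,\dots,M_k$ of a real Hilbert space $X$
whose intersection $M$ is nonempty. By a classical result, the nearest point
projection $P_M$ can be recovered from the projections onto the individual
sets.

\begin{thm}\label{thm:MAP}
(von Neumann \cite{vN50}, Halperin \cite{Hal62}) For every $x_0\in X$, the
points $(P_{M_k}\cdots P_{M_1})^n(x_0)$ converge strongly to $P_M(x_0)$ as
$n\to\infty$.
\end{thm}

Sakai \cite{Sak95} showed that the cyclic order can be replaced by any order
that returns to each set within a bounded number of steps; see also
\cite{HD97}. Accelerations by line search are studied in \cite{GK89,BDHP03}.
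Pang \cite{Pan14} proposed two algorithms that record a hyperplane containing
$M$ at each iteration, and then project onto an intersection of recorded
hyperplanes. His main result, stated in three versions
\cite[Theorems 3.11--3.13]{Pan14}, is that these algorithms converge strongly
to $P_M(x_0)$ under a condition (A) on the order of the sets and a condition
(B) or (B$'$) on the choice of hyperplanes.

Pang's proof, the only one we know of, follows the analysis of Dykstra's
algorithm in \cite{BD86}. It first finds a subsequence along which a certain
inner product is asymptotically nonpositive. Under (B$'$), this is done by
expanding the inner product over all earlier steps, grouping the steps into
blocks, and quoting a lemma of Boyle and Dykstra on square summable sequences.
It then extracts a weakly convergent subsequence, and concludes by means of the
Banach--Saks property, the uniform boundedness principle and the Kadec--Klee
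property. For Dykstra's algorithm itself, Pinto \cite{Pin24} has replaced the
compactness arguments by quantitative ones, while keeping the lemma on square
summable sequences.

\subsection{Contributions of this paper}

We prove Theorem \ref{thm:main}, which contains Pang's three theorems, without
either of these two stages. The proof uses only the basic properties of
orthogonal projections. In particular, it reproves Theorem \ref{thm:MAP} and
Sakai's extension.

The idea is as follows. Place the origin at $P_M(x_0)$ and suppose that the
iterates $x_n$ stay away from it. Fix a small vector $e$ such that $x_0-e$ is a
sum of normals to the $M_l$. Let $s_n$ be the total length of the normals
needed to represent $x_n-e$, and let $r_n$ be the largest distance from $x_n$
to the $M_l$. Then $r_ns_n$ is bounded away from zero. Under (B$'$), this very
bound makes the relative growth of $s_n$ summable. So $s_n$ is bounded, which is
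impossible because $r_n\to0$. The case (B) is easier still.

The closest earlier argument is that of Borodin and Kopeck\'a
\cite[Lemma A and Theorem 4]{BK20}, who build on DeVore and Temlyakov
\cite{DT96}. They use the norm $s$ defined below, a form of inequality
\eqref{eq:dual} and a multiplicative recursion like \eqref{eq:growth} to obtain
a rate for unaccelerated cyclic projections started in $\sum_lM_l^\perp$. The
accelerated iterates do not depend linearly on $x_0$, so treating a dense set of
starting points is not enough here. We instead apply the recursion to $x_n-e$,
along the given orbit. Splitting off a small vector is itself a standard device
in greedy approximation, and case (1) of Proposition \ref{prop:conditions} is
essentially the convergence argument for the orthogonal greedy algorithm; see
\cite[Chapter 2]{Tem11}. The elementary estimates \eqref{eq:squares} and
\eqref{eq:window} also appear in \cite{Pan14}.

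Section \ref{sec:memory}, which is not needed for the main theorem, applies the
same argument to a choice of hyperplanes for which \cite{Pan14} gives no
convergence proof.

\subsection{Notation}

We write $d(x,C)$ for the distance from $x$ to $C$. For an affine subspace $C$,
the orthogonal complement of $C-C$ is denoted by $C^\perp$.

\section{Algorithms}\label{sec:algorithms}

Pang's two algorithms differ only in the space $Y$ in which the iterates are
kept, so we state them together.

\begin{algorithm}\label{alg:main}
(Supporting hyperplane acceleration \cite{Pan14}) Let $Y=X$ or $Y=M_1$, and let
$x_0\in Y$. For $i=0,1,2,\dots$, perform the following steps.

\textbf{Step 1:} Pick $l_i\in\{1,\dots,k\}$, and put
\begin{gather*}
x_i':=P_{M_{l_i}}(x_i),\qquad x_i'':=P_Y(x_i'),\qquad a_i:=x_i-x_i'',\\
H_i:=\{x:\langle a_i,x_i-x\rangle=\|x_i-x_i'\|^2\}.
\end{gather*}

\textbf{Step 2:} Pick a set $J_i\subset\{0,\dots,i\}$ containing $i$, and put
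\[
\tilde H_i:=\bigcap_{j\in J_i}H_j,\qquad x_{i+1}:=P_{\tilde H_i}(x_i'').
\]
\end{algorithm}

The case $Y=X$ is \cite[Algorithm 2.1]{Pan14}, where $x_i'=x_i''$ is called
$\tilde x_i$. The case $Y=M_1$ is \cite[Algorithm 2.5]{Pan14}.

The algorithm commutes with translations, so we may assume that $P_M(x_0)=0$.
Then $Y$ and the $M_l$ are linear subspaces, and $x_0\in M^\perp$. We write
\[
d_i:=\|x_i-x_{i+1}\|.
\]

\begin{prop}\label{prop:step}
(An iteration is a single projection) Suppose $P_M(x_0)=0$. For every $i$, we
have $x_i\in Y$ and
\[
\tilde H_i=\{a_j:j\in J_i\}^\perp,\qquad x_{i+1}=P_{\tilde H_i}(x_i),\qquad
\|x_i-x_i'\|\le d_i.
\]
\end{prop}

\begin{proof}
Assume inductively that $x_0,\dots,x_i\in Y$. For $j\le i$ we have
$a_j=P_Y(x_j-x_j')$, so
\[
\langle a_j,x_j\rangle=\langle x_j-x_j',x_j\rangle=\|x_j-x_j'\|^2 .
\]
This says that $H_j=\{a_j\}^\perp$. Hence
$\tilde H_i^\perp=\spn\{a_j:j\in J_i\}$ lies in $Y$ and contains
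$a_i=x_i-x_i''$, which gives $x_{i+1}=P_{\tilde H_i}(x_i)\in Y$. Finally,
since $x_{i+1}\in H_i$ and $\|a_i\|\le\|x_i-x_i'\|$,
\[
\|x_i-x_i'\|^2=\langle a_i,x_i-x_{i+1}\rangle\le\|x_i-x_i'\|\,d_i.\qedhere
\]
\end{proof}

\section{Strong convergence results}\label{sec:convergence}

For closed linear subspaces $M_l$, put $S:=M_1^\perp+\dots+M_k^\perp$. Since
$S^\perp=M$, the subspace $S$ is dense in $M^\perp$. For $x\in X$ and $w\in S$,
define
\[
r(x):=\max_l d(x,M_l),\qquad
s(w):=\inf\Big\{\sum_{l=1}^k\|w_l\|:
w=\sum_{l=1}^kw_l,\ w_l\in M_l^\perp\Big\}.
\]
Then $s$ is a norm on $S$. Since
$\langle x,w_l\rangle=\langle x-P_{M_l}(x),w_l\rangle\le r(x)\|w_l\|$ for
$w_l\in M_l^\perp$, we have
\begin{equation}\label{eq:dual}
\langle x,w\rangle\le r(x)\,s(w).
\end{equation}

\begin{prop}\label{prop:conditions}
(A criterion for strong convergence) Let the $M_l$ be closed linear subspaces.
Let $\{x_n\}$ be any sequence in $X$ such that $x_0\in M^\perp$, the norms
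$\|x_n\|$ are nonincreasing, and $r_n:=r(x_n)\to0$. Suppose that either
\begin{enumerate}
\item $\langle x_n,x_0-x_n\rangle=0$ for all $n$, or
\item $x_n-x_{n+1}\in S$ for all $n$, and
$\sum_n r_n\,s(x_n-x_{n+1})<\infty$.
\end{enumerate}
Then $\|x_n\|\to0$.
\end{prop}

\begin{proof}
Otherwise there is $\delta>0$ with $\|x_n\|\ge\delta$ for all $n$. By density,
we can choose $e$ with $\|e\|\le\delta/2$ and $x_0-e\in S$. Then
\begin{equation}\label{eq:lower}
\langle x_n,x_n-e\rangle\ge\|x_n\|\big(\|x_n\|-\|e\|\big)\ge\delta^2/2=:c
\quad\text{for all }n.
\end{equation}

In case (1), the left side equals
$\langle x_n,x_0-e\rangle\le r_n\,s(x_0-e)\to0$, a contradiction.

In case (2), every $x_n-e$ lies in $S$. Put $s_n:=s(x_n-e)$. By
\eqref{eq:dual} and \eqref{eq:lower}, we have $r_ns_n/c\ge1$. Therefore
\begin{equation}\label{eq:growth}
s_{n+1}\le s_n+s(x_n-x_{n+1})
\le s_n\Big(1+\frac{r_n\,s(x_n-x_{n+1})}{c}\Big).
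\end{equation}
The factors in parentheses have a finite product by (2), so $\{s_n\}$ is
bounded. Thus $c\le r_ns_n\to0$, again a contradiction.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm:main}
(Strong convergence of Algorithm \ref{alg:main}) Let $M_1,\dots,M_k$ be closed
affine subspaces with nonempty intersection $M$. Suppose that a run of
Algorithm \ref{alg:main} satisfies
\begin{enumerate}
\item[(A)] There is an integer $\bar p\ge0$ such that, for every $n\ge1$, each
$M_l$ other than $Y$ contains one of the points $x_n',\dots,x_{n+\bar p}'$.
\end{enumerate}
Suppose also that it satisfies one of the following conditions.
\begin{enumerate}
\item[(B)] $x_0-x_i\in\spn\{a_j:j\in J_i\}$ for every $i$.
\item[(B$'$)] There is a constant $K$ such that every step can be written as
\[
x_i-x_{i+1}=\sum_{l=1}^kw_{i,l},\quad\text{with }w_{i,l}\in M_l^\perp
\text{ and }\sum_{l=1}^k\|w_{i,l}\|\le Kd_i.
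\]
\end{enumerate}
Then $\|x_n-P_M(x_0)\|\to0$.
\end{thm}

\begin{proof}
The hypotheses are invariant under translation, so assume $P_M(x_0)=0$. By
Proposition \ref{prop:step} and Pythagoras' theorem,
$d_i^2=\|x_i\|^2-\|x_{i+1}\|^2$. So the norms $\|x_i\|$ are nonincreasing, and
\begin{equation}\label{eq:squares}
\sum_{i=0}^\infty d_i^2\le\|x_0\|^2.
\end{equation}
The same proposition gives $x_n\in Y$ and $\|x_n-x_j'\|\le d_n+\dots+d_j$ for
$j\ge n$. Hence, by (A),
\begin{equation}\label{eq:window}
r_n\le d_n+\dots+d_{n+\bar p}\quad\text{for }n\ge1.
\end{equation}
Thus $\{r_n\}$ is square summable too, and in particular $r_n\to0$. It remains
to check (1) or (2) of Proposition \ref{prop:conditions}.

Under (B), both $x_0-x_i$ and $x_i-x_{i+1}$ lie in $\tilde H_i^\perp$. Their
sum $x_0-x_{i+1}$ is therefore orthogonal to $x_{i+1}\in\tilde H_i$, which
is (1).

Under (B$'$), we have $\sum_nr_n\,s(x_n-x_{n+1})\le K\sum_nr_nd_n<\infty$,
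which is (2).
\end{proof}

\begin{rem}
(Pang's three theorems) With condition (B), the cases $Y=X$ and $Y=M_1$ give
Theorems 3.11 and 3.13 of \cite{Pan14}. Theorem 3.12 there has $Y=X$. Besides
(A), it assumes decompositions $x_i-x_i'=\sum_l\tilde v_{i,l}$ and
$x_i'-x_{i+1}=\sum_lv_{i,l}$, with $\tilde v_{i,l},v_{i,l}\in M_l^\perp$, such
that
\[
\sum_{l=1}^k\big(\|\tilde v_{i,l}\|^2+\|v_{i,l}\|^2\big)
\le K_0\big(\|x_i-x_i'\|^2+\|x_i'-x_{i+1}\|^2\big)
\]
for a constant $K_0$. The right side equals $K_0d_i^2$, because $x_i'$ and
$x_{i+1}$ lie in $H_i$ and $x_i-x_i'\in H_i^\perp$. By the Cauchy--Schwarz
inequality, our (B$'$) then holds with $w_{i,l}=\tilde v_{i,l}+v_{i,l}$ and
$K=\sqrt{2kK_0}$. The remaining case, $Y=M_1$ with (B$'$), is not stated in
\cite{Pan14}.
\end{rem}

\begin{rem}
(The unaccelerated method) If $Y=X$ and $J_i=\{i\}$, then
$x_{i+1}=P_{M_{l_i}}(x_i)$ and (B$'$) holds with $K=1$. This gives Theorem
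\ref{thm:MAP} and Sakai's extension of it.
\end{rem}

\section{Acceleration with limited memory}\label{sec:memory}

The better performing method in Pang's experiments
\cite[Algorithm 4.3]{Pan14} has $k=2$ and $Y=M_1$, and keeps only the $q$ most
recent hyperplanes. He notes that this rule falls outside condition (B). For
$q=1$ it is the line search of \cite{GK89}, analyzed in \cite{BDHP03}. The
recursion \eqref{eq:growth} handles every $q$, in any Hilbert space.

\begin{thm}\label{thm:memory}
(Two subspaces, limited memory) Let $q\ge1$ be an integer. In Algorithm
\ref{alg:main}, take $k=2$, $Y=M_1$, $l_i=2$ and
$J_i=\{j\ge0:i-q<j\le i\}$ for all $i$. Then $\|x_n-P_M(x_0)\|\to0$.
\end{thm}

\begin{proof}
Assume $P_M(x_0)=0$. Condition (A) holds with $\bar p=0$. So, as before, the
norms $\|x_n\|$ are nonincreasing, \eqref{eq:squares} holds and $r_n\to0$. Let
$Q:=P_{M_2^\perp}$. Since $x_j\in M_1$, we have $r_j=\|Qx_j\|$ and
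\[
a_j=P_{M_1}Qx_j=Qx_j-P_{M_1^\perp}Qx_j.
\]
Hence $a_j\in S$ and $s(a_j)\le2r_j$. By Proposition \ref{prop:step}, we can
write $x_i-x_{i+1}=\sum_{j\in J_i}t_{ij}a_j$.

\textbf{Step 1: The numbers $\gamma_i:=\sum_{j\in J_i}|t_{ij}|r_j^2$ are
summable.}

The quantity $\langle a_j,x_m\rangle=\langle Qx_j,Qx_m\rangle$ is symmetric in
$j$ and $m$, and equals $r_j^2$ when $j=m$. It vanishes for distinct
$j,m\in J_i$: if $j<m$, then $j\in J_{m-1}$, so $x_m\in H_j$. As $x_{i+1}$ is
orthogonal to $x_i-x_{i+1}$, we obtain
\[
t_{ij}r_j^2=\langle x_i-x_{i+1},x_j\rangle
=\langle x_i-x_{i+1},x_j-x_{i+1}\rangle\quad\text{for }j\in J_i.
\]
Thus $\gamma_i\le q\,d_i\sum_{m\in J_i}d_m$. By \eqref{eq:squares} and the
Cauchy--Schwarz inequality, $\sum_i\gamma_i\le q^2\|x_0\|^2$.

\textbf{Step 2: The recursion.}

Suppose $\|x_n\|\not\to0$, and define $c$, $e$ and $s_n$ as in the proof of
Proposition \ref{prop:conditions}, so that $r_js_j/c\ge1$ for all $j$. Then
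\[
s_{i+1}\le s_i+2\sum_{j\in J_i}|t_{ij}|r_j
\le\Big(1+\frac{2\gamma_i}{c}\Big)\max_{j\le i}s_j.
\]
By Step 1, $\{s_n\}$ is bounded. So $c\le r_ns_n\to0$, a contradiction.
\end{proof}

\section{Conclusion}

Pang's strong convergence theorems follow from Pythagoras' theorem, the density
of $\sum_lM_l^\perp$ in $M^\perp$, and the recursion \eqref{eq:growth}. For the
limited memory method of Section \ref{sec:memory}, neither (B) nor (B$'$) needs
to be assumed. We do not address whether condition (A) alone suffices in
general.

\begin{thebibliography}{BDHP03}

\bibitem[BD86]{BD86}
J.P. Boyle and R.L. Dykstra, \emph{A method for finding projections onto the
intersection of convex sets in Hilbert spaces}, Advances in Order Restricted
Statistical Inference, Lecture Notes in Statistics 37, Springer, 1986,
pp.~28--47.

\bibitem[BDHP03]{BDHP03}
H.H. Bauschke, F.~Deutsch, H.~Hundal, and S.-H. Park, \emph{Accelerating the
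convergence of the method of alternating projections}, Trans. Amer. Math. Soc.
\textbf{355} (2003), 3433--3461.

\bibitem[BK20]{BK20}
P.A. Borodin and E.~Kopeck\'a, \emph{Alternating projections, remotest
projections, and greedy approximation}, J. Approx. Theory \textbf{260} (2020),
105486; arXiv:1911.06176.

\bibitem[DT96]{DT96}
R.A. DeVore and V.N. Temlyakov, \emph{Some remarks on greedy algorithms}, Adv.
Comput. Math. \textbf{5} (1996), 173--187.

\bibitem[GK89]{GK89}
W.B. Gearhart and M.~Koshy, \emph{Acceleration schemes for the method of
alternating projections}, J. Comput. Appl. Math. \textbf{26} (1989), 235--249.

\bibitem[Hal62]{Hal62}
I.~Halperin, \emph{The product of projection operators}, Acta Sci. Math.
(Szeged) \textbf{23} (1962), 96--99.

\bibitem[HD97]{HD97}
H.~Hundal and F.~Deutsch, \emph{Two generalizations of Dykstra's cyclic
projections algorithm}, Math. Programming \textbf{77} (1997), 335--355.

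\bibitem[Pan14]{Pan14}
C.H.J. Pang, \emph{Accelerating the alternating projection algorithm for the
case of affine subspaces using supporting hyperplanes}, arXiv:1406.4012 (2014).

\bibitem[Pin24]{Pin24}
P.~Pinto, \emph{On the finitary content of Dykstra's cyclic projections
algorithm}, Z. Anal. Anwend. (2024), doi:10.4171/ZAA/1768; arXiv:2306.09791.

\bibitem[Sak95]{Sak95}
M.~Sakai, \emph{Strong convergence of infinite products of orthogonal
projections in Hilbert space}, Appl. Anal. \textbf{59} (1995), 109--120.

\bibitem[Tem11]{Tem11}
V.N. Temlyakov, \emph{Greedy approximation}, Cambridge University Press, 2011.

\bibitem[vN50]{vN50}
J.~von Neumann, \emph{Functional operators. II. The geometry of orthogonal
spaces}, Annals of Mathematics Studies 22, Princeton University Press, 1950.

\end{thebibliography}
\end{document}
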